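# The Price of Proper Hypotheses in Learning from Counterexamples: The Case of Boxes and Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that is corrected by counterexamples often has to propose hypotheses of the same form as the target. We determine the cost of this restriction for axis-parallel boxes in the grid $\{0,\dots,n-1\}^d$. Chen and Maass (1992) showed that $O(d^2\log n)$ counterexamples suffice, and Auer (1993) proved a lower bound that is smaller by a factor of $\log d$. We close this gap: the answer is $\Theta(d^2\log(1+n/d))$, for deterministic and randomized learners alike. Auer also showed that boxes are learnable exactly when the fraction of false counterexamples is below $1/(d+1)$, but his efficient algorithm needs a fraction below $1/(2d+1)$. We give an efficient algorithm for the whole learnable range. Our lower bound uses a teacher who makes the learner refute many decoys, each by its own binary search. The same teacher shows that properly learning halfspaces on $N\ge d^{2+\epsilon}$ known points takes $\Theta(d^2\log N)$ counterexamples in the worst case, a factor of $d$ more than unrestricted learning.

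## 1 Introduction

In learning from counterexamples, a learner repeatedly proposes a hypothesis, and a teacher replies with an instance on which it is wrong [1]. This interaction appears in several forms: (i) it is equivalent to deterministic online learning in the mistake-bound model [12]; (ii) for linear classifiers, it is the interaction between a cutting-plane method and a separation oracle [14]; and (iii) it gives a way to learn from distributed data, with each party objecting to hypotheses that contradict its sample.

The learner is *proper* if her hypotheses belong to the target class. An unrestricted learner can predict by a majority vote of the remaining candidates, so that every counterexample halves their number. A proper learner usually cannot express this vote. We ask how many more counterexamples she needs.

A classical test case is the class of axis-parallel boxes in a $d$-dimensional grid of side $n$. Its difficulty is credit assignment: a negative counterexample shows that some side of the box is too far out, without showing which one. Chen and Maass [7, 8] overcame this with $O(d^2\log n)$ counterexamples. Auer [3] then left two gaps which, to our knowledge, have remained open. First, his lower bound is $\Omega(d^2\log n/\log d)$ for large $n$. Second, he proved that a fraction $r$ of false counterexamples can be tolerated if and only if $r<1/(d+1)$, but obtained a polynomial-time algorithm only for $r<1/(2d+1)$.

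We close both gaps. The optimal number of counterexamples is $\Theta(d^2\log(1+n/d))$. Thus the bound of Chen and Maass is tight when $n\ge d^{1+\epsilon}$, and it can be improved by a factor of $\log d$ when $n=d$. With noise, we reach every rate below $1/(d+1)$ in polynomial time.

The lower bound comes from a guessing game in which decoys cost the learner as much as real candidates do, while revealing little about the target. Embedding this game in halfspaces on $N$ points raises the lower bound for that problem from $\Omega(d\log N)$ to the optimal $\Omega(d^2\log N)$, for $N\ge d^{2+\epsilon}$.

## 2 Related Work

**Learning boxes.** Chen and Maass [7, 8] run one error-tolerant binary search for each side of the box, and blame every search that might have caused a mistake. Both of our algorithms follow this principle. We implement it with multiplicative weights [13] and, in the noisy case, with the fixed-share update of Herbster and Warmuth [11]. Auer's efficient algorithm for the noisy case uses $O\big(d^3\log n/(1-r(2d+1))^2\big)$ counterexamples [3]. Without the restriction to boxes, Maass and Warmuth [15] achieve the optimal $O(d\log n)$ in polynomial time. Like them, we store weights by intervals.

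**General bounds for proper learners.** Balcázar et al. [4] bound the cost of proper learning through the strong consistency dimension, also called the dual Helly number. Hanneke, Livni and Moran [10] prove the bound $O(LK\log K)$, where $L$ is the Littlestone dimension and $K$ is the dual Helly number. Some classes need $\Omega(LK)$ counterexamples and others need only $O(\max\{L,K\})$ [10], so these parameters do not settle the cost of a given class. Our game extends Angluin's adversary for singletons [1], which rejects candidates one at a time. The new ingredient is that each rejection requires a full binary search, in coordinates that can then be used again.

**Learning halfspaces.** Maass and Turán [14] show that halfspaces on a grid of side $n\ge d$ need $\Theta(d^2\log n)$ counterexamples. In terms of the number $N=n^d$ of points, this is $\Theta(d\log N)$, so properness costs only a constant factor there. We know of no published lower bound above order $d\log N$ for any set of $N$ points. Braverman et al. [5] ask whether properness has a price in two-party communication. Our result concerns counterexamples and does not settle their question.

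**Other teachers.** Our teacher may choose any counterexample. Random counterexamples make proper learning much easier [2], and Braverman et al. [6] study further restrictions on the teacher.

## 3 The Learning Model

We describe the domain, the two parties, and the cost to be minimized. Throughout, $\log$ has base two and $[k]=\{1,\dots,k\}$.

### 3.1 The Domain

Let $\mathcal X$ be a finite set of instances and $\mathcal H$ a class of subsets of $\mathcal X$. Both parties know $\mathcal X$ and $\mathcal H$. Only the teacher knows the target $h^*\in\mathcal H$.

### 3.2 Model of the Learner

In round $t$, the learner proposes a hypothesis $h_t\subseteq\mathcal X$. Her choice may depend on all earlier rounds and, if she is randomized, on private coins. She is proper if $h_t\in\mathcal H$ in every round. Learners are proper unless we say otherwise.

### 3.3 Model of the Teacher and the Objective

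If $h_t=h^*$, the interaction ends. Otherwise the teacher returns a *positive* counterexample from $h^*\setminus h_t$ or a *negative* one from $h_t\setminus h^*$.

The cost of a learner is the expected number of counterexamples, maximized over targets and teacher strategies. The target is fixed before any coins are tossed. We write $\mathrm{cost}(\mathcal H)$ for the optimal deterministic cost and $\mathrm{cost}_R(\mathcal H)\le\mathrm{cost}(\mathcal H)$ for the optimal randomized cost.

In the noisy model [3], the teacher may also return an instance on which $h_t$ and $h^*$ agree. Such a counterexample is *false*. We still call it positive if it lies outside $h_t$ and negative if it lies inside. A run of $T$ counterexamples has *noise rate at most $r$* if at most $rT$ of them are false. The false ones may occur anywhere in the run. The goal is to bound the length of all such runs.

## 4 The Price of Proper Hypotheses

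We first recall the general upper bounds, and then give tight bounds for two concrete classes.

### 4.1 General Bounds

The dual Helly number $K$ of $\mathcal H$ is the least $k\ge2$ such that every labeled sample that no member of $\mathcal H$ fits has a subsample of size at most $k$ with the same property.

**Proposition 1** ([12, 4]). *An unrestricted learner needs at most $\log|\mathcal H|$ counterexamples. For proper learners, $\mathrm{cost}(\mathcal H)\le\lceil K\ln|\mathcal H|\rceil$.*

We also have $\mathrm{cost}(\mathcal H)\le|\mathcal X|$, because a consistent learner never receives the same counterexample twice.

### 4.2 Boxes and Halfspaces

**Example 1** (Boxes). *The class $\mathrm{Box}_n^d$ has domain $\{0,\dots,n-1\}^d$. It consists of the empty set and all products of $d$ integer intervals.*

**Theorem 2.** *For all $d\ge10$ and $n\ge2$,*
$$\frac{d^2}{189}\ln\Big(1+\frac nd\Big)\le\mathrm{cost}_R(\mathrm{Box}_n^d)\le\mathrm{cost}(\mathrm{Box}_n^d)\le1+64d^2\ln\Big(1+\frac n{16d}\Big).$$

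For $d<10$, the upper bound still holds and matches the usual $\Omega(\log n)$ bound for binary search. The cost is therefore $\Theta(d^2\log(1+n/d))$ throughout.

**Example 2** (Halfspaces). *For a finite set $\mathcal X\subset\mathbb R^d$, the class $\mathrm{Half}(\mathcal X)$ consists of the sets $\{x\in\mathcal X:\langle w,x\rangle\ge\theta\}$ with $w\in\mathbb R^d$ and $\theta\in\mathbb R$.*

If $|\mathcal X|\le N$, then $K\le d+2$ (see [5]), and Sauer's lemma gives $|\mathrm{Half}(\mathcal X)|\le(N+1)^{d+1}$. Hence unrestricted learning costs $O(d\log N)$ and proper learning costs $O(\min\{N,d^2\log N\})$.

**Theorem 3.** *For all $d\ge16$ and $N\ge75$, there is a set $\mathcal X\subset\mathbb R^d$ of at most $N$ points with*
$$\mathrm{cost}_R(\mathrm{Half}(\mathcal X))\ge\frac{d^2}{336}\ln\Big(1+\frac N{d^2}\Big).$$
*Consequently, the worst-case cost over sets of at most $N$ points is $\Theta(N)$ for $N\le d^2$. For each fixed $\epsilon>0$, it is $\Theta(d^2\log N)$ for $N\ge d^{2+\epsilon}$.*

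In particular, a proper learner can be forced to receive $\Omega(d^2)$ counterexamples on a known set of only $d^2$ points. An unrestricted learner needs $O(d\log d)$ on the same set.

The proofs are in the Appendix, and both lower bounds use the same teacher. He divides the coordinates into pairs and works in $\Theta(d)$ phases. In each phase, one remaining pair is real and holds a hidden value from $[k]$. The other pairs are decoys, for which he answers according to fictitious hidden values. The learner discovers that a pair is a decoy only after finding its value, so a phase costs $\Omega(d\log k)$.

Two features make this work: (i) a proper hypothesis that commits to no candidate can be refuted without revealing anything new, and (ii) the answers about a decoy leave that pair free for all later phases.

## 5 Efficient Learning Algorithms

We first give the optimal noise-free learner for boxes, and then a learner with optimal noise tolerance. A box has $2d$ *sides*, a lower and an upper one on each axis.

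### 5.1 The Noise-free Setting

Given a point $c\in h^*$, we describe a box containing $c$ by the distances from $c$ to its sides.

> **Algorithm 1.** Let $\varepsilon=1/(16d)$.
>
> 1. Propose the empty set. Unless it is correct, this yields a point $c\in h^*$.
> 2. For each side $s$, give weight $\omega_s(v)=1$ to every distance $v\ge0$ that stays in the grid. Let $W_s$ denote the current total weight on side $s$.
> 3. Let $v_s$ be the least $v$ such that the distances up to and including $v$ have weight greater than $\varepsilon W_s$. Propose the box with distances $(v_s)_s$.
> 4. On a positive counterexample, choose a side $s$ beyond which it lies, and delete all distances $v\le v_s$ from that side.
> 5. On a negative counterexample, double $\omega_s(v)$ for every side $s$ and every remaining $v<v_s$.
> 6. Return to step 3.

**Theorem 4.** *Algorithm 1 receives at most $1+64d^2\ln(1+n/(16d))$ counterexamples and runs in time $\mathrm{poly}(d,\log n)$.*

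The improvement from $\log n$ to $\log(1+n/d)$ comes from the monotonicity of the weights. Every deletion removes at least as much weight as the correct distance has.

### 5.2 The Noisy Setting

For $d\ge2$, no learner tolerates the rate $1/(d+1)$ [3]. To see why, label the $d$ unit vectors positive and the all-ones vector negative. Every box errs on one of these examples, and any $d$ of them fit a box. The teacher can therefore continue for any number of rounds, and a suitable target makes only his least-used example false.

To approach this rate, the learner should blame only $d$ sides for a negative counterexample. A point inside the target would tell her which $d$ to blame, but no single example can be trusted. We use the coordinatewise median of the positive counterexamples. A counter $Z$ shrinks the hypothesis whenever negative counterexamples become too frequent. This keeps positive counterexamples plentiful, so that moving the median out of the target is expensive for the teacher.

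Here a side is described by its position $v\in\{0,\dots,n-1\}$. On axis $i$, a lower side at $v$ *excludes* $x$ if $x_i<v$, and an upper side at $v$ excludes $x$ if $x_i>v$. For a distribution $\mu_s$ on the positions of side $s$, let $F_s(x)$ be the probability that the side excludes $x$.

> **Algorithm 2.** Given $\gamma\in(0,1]$, let
> $$\kappa=d+1,\qquad M=\lceil8/\gamma\rceil,\qquad\eta=1/M,\qquad\Lambda=\kappa M,\qquad\rho=\eta^2/(2d\kappa).$$
> Start with $Z=0$ and all $\mu_s$ uniform. In each round:
>
> 1. Let the *anchor* $c$ be a coordinatewise median of the positive counterexamples so far, counted with multiplicity. If there are none, let $c=0$.
> 2. Set $q=(1-Z/\Lambda)/\kappa$ and propose $\{x:F_s(x)<q\text{ for all sides }s\}$.
> 3. On a positive counterexample $x$, select one side with $F_s(x)\ge q$. Multiply the probabilities of its positions that exclude $x$ by $1-\eta$. Set $Z\leftarrow\max\{Z-1,0\}$.
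> 4. On a negative counterexample $x$, select on each axis $i$ the upper side if $x_i>c_i$, and the lower side otherwise. On these $d$ sides, multiply the probabilities of the positions that exclude $x$ by $1+\eta$. Set $Z\leftarrow Z+d$.
> 5. Normalize each selected $\mu_s$, and then replace $\mu_s(v)$ by $(1-\rho)\mu_s(v)+\rho/n$.

Each $F_s$ is a monotone function of one coordinate, so every proposal belongs to $\mathrm{Box}_n^d$.

**Theorem 5.** *Let $d,n\ge2$, $0\le r<1/(d+1)$ and $\gamma=1-r(d+1)$. Every run of Algorithm 2 with noise rate at most $r$ has length*
$$O\Big(\frac{d^2}{\gamma^2}\log\frac{dn}{\gamma}\Big)$$
*and takes time $\mathrm{poly}(d,\log n,1/\gamma)$.*

By Theorem 2, this length is optimal for constant $\gamma$ and $n\ge d^{1+\epsilon}$.

## 6 Conclusions

We determined the cost of properly learning boxes up to an absolute constant, and showed that efficient learners tolerate as much noise as inefficient ones. For halfspaces on a finite set of points, we showed that properness can cost a full factor of the dimension. We have not determined the optimal dependence on $\gamma$ in Theorem 5. For halfspaces, a gap of at most $O(\log d)$ remains when $d^2<N\le d^{2+o(1)}$.

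## A Structure of the Appendices

Appendix B analyzes the game behind both lower bounds. Appendices C and D embed it in boxes and in halfspaces, proving Theorems 2 and 3. Appendices E and F analyze the two algorithms.

## B The Decoy Game

The game has integer parameters $G\ge5$, $1\le P\le G$ and $k\ge1$. A *secret* consists of distinct groups $g_1,\dots,g_P\in[G]$ and values $p_{j,g}\in[k]$ for all $j\in[P]$ and $g\in[G]$.

There are $P$ phases. At the start of phase $j$, the *open* groups are those in
$$R_j=[G]\setminus\{g_1,\dots,g_{j-1}\}.$$
The player repeatedly guesses a pair $(g,p)$, with $g$ open and $p\in[k]$. She receives one of four answers.

- **Higher**, if $p_{j,g}>p$.
- **Lower**, if $p_{j,g}<p$.
- **Decoy**, if $p_{j,g}=p$ and $g\ne g_j$. The group $g$ is then closed for the rest of the phase.
- **Real**, if $p_{j,g}=p$ and $g=g_j$. The phase then ends.

Let $Y$ be the total number of answers other than Real.

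**Lemma 6.** *Consider a deterministic player who finishes the game for every secret. For a uniformly random secret, $\mathbb E[Y]\ge PG\log(2k)/21$.*

**Proof.** Call the answers Decoy and Real *hits*. Let $V_j$ count the hits in phase $j$, and let $V=\sum_jV_j$.

Fix all the values $p_{i,g}$ and the groups $g_1,\dots,g_{j-1}$. Then $g_j$ is uniform on $R_j$. For two distinct choices $g,g'$ of $g_j$, the plays coincide until the first hit on $g$ or $g'$. One play ends the phase there, while the other makes at least one more hit. Hence $V_j$ is an injective function of $g_j$ with values in $[|R_j|]$, and so it is uniform on that set. Therefore
$$\mathbb E[V]=\sum_{j=1}^P\frac{G-j+2}{2}=\frac{P(2G-P+3)}4\ge\frac{P(G+3)}4.$$
Since $Y\ge V-P$ and $G\ge5$,
$$\mathbb E[Y]\ge\frac{P(G-1)}4\ge\frac{PG}5\ge P.\tag{B.1}$$

The complete sequence of answers is a word of length $Y+P$ over four letters, and the possible words form a prefix-free set. By the source coding bound [9], its entropy is at most $2\,\mathbb E[Y+P]$ bits.

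The word also determines all the guesses. A word with $V$ hits therefore determines $V$ distinct entries $p_{j,g}$, so its probability is at most $k^{-V}$. The entropy is thus at least $\mathbb E[V]\log k$. Together with (B.1), this gives
$$4\,\mathbb E[Y]\ge2\,\mathbb E[Y+P]\ge\frac{PG}4\log k.$$
Adding $16\,\mathbb E[Y]\ge PG\log k$ to $5\,\mathbb E[Y]\ge PG$ proves the lemma. ∎

An *embedding* of the game in $\mathcal H$ assigns a target to each secret and specifies a deterministic routine for the teacher. The routine sees only the current hypothesis and the record of the game. Called on any hypothesis in $\mathcal H$ while the game is unfinished, it may make guesses, subject to two conditions:

1. It either returns a correct counterexample or finishes the game.
2. After any answer other than Real, it returns a counterexample immediately.

**Lemma 7.** *If the game embeds in $\mathcal H$, then $\mathrm{cost}_R(\mathcal H)\ge PG\log(2k)/21$.*

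**Proof.** For each secret, let the teacher use the routine until the game is finished. From then on he returns the first counterexample in a fixed order, if one exists.

Fix the learner's coins. If some secret leads to infinitely many counterexamples, the average over the finitely many secrets is infinite. Otherwise the learner reaches the target for every secret. No counterexample exists at that point, so by condition 1 the game is finished, at the latest, by calling the routine on this last hypothesis.

Until the game ends, everything the learner sees is determined by the answers. The learner and the routine together therefore form a deterministic player. By condition 2, the learner receives at least $Y$ counterexamples. Lemma 6 now bounds the average cost over secrets. Averaging over the coins as well shows that some fixed secret gives the claimed expected cost. ∎

## C Proof of Theorem 2

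**Lemma 8.** *If $2G\le d$ and $Pk\le n-1$, the game embeds in $\mathrm{Box}_n^d$.*

**Proof.** Group $g$ owns coordinates $2g-1$ and $2g$. For a vector $b$, write $b^{(g)}=(b_{2g-1},b_{2g})$. Vectors are compared coordinatewise, and $e_i$ is the $i$-th unit vector. The *candidates* of phase $j$ are the points
$$c_j(p)=\big((j-1)k+p-1,\ jk-p\big),\qquad p\in[k].$$
They lie on an antidiagonal, and both coordinates are between $(j-1)k$ and $jk-1$.

The target is $\{x:0\le x\le b\}$, where $b^{(g_j)}=c_j(p_{j,g_j})$ for $j\in[P]$, and all other coordinates of $b$ equal $Pk$. In particular,
$$b^{(g)}\ge(jk,jk)\qquad\text{for all }g\in R_j\setminus\{g_j\}.\tag{C.1}$$

If the hypothesis omits the origin, the routine returns the origin. Otherwise the hypothesis is $\{x:0\le x\le y\}$ for some grid point $y$. Let $j$ be the current phase. There are two cases.

*Case 1: no open $g$ and $p\in[k]$ satisfy $y^{(g)}\le c_j(p)$.* Return $y$. The group $g_j$ is open and $b^{(g_j)}$ is a candidate, so $y\not\le b$. Hence $y$ is a negative counterexample.

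*Case 2: such a pair exists.* Guess the first such pair $(g,p)$, and act as follows.

- On Higher, return $((j-1)k+p)\,e_{2g-1}$.
- On Lower, return $(jk-p+1)\,e_{2g}$.
- On Decoy, return $jk\,e_{2g-1}$.
- On Real, repeat the routine in the next phase, unless the game is finished.

Each returned point lies outside the hypothesis, because $y^{(g)}\le c_j(p)$. It remains to check that the point lies in the target. If $g\ne g_j$, this follows from (C.1), since its nonzero coordinate is at most $jk$. If $g=g_j$ and the answer is Higher, then
$$b_{2g-1}=(j-1)k+p_{j,g}-1\ge(j-1)k+p.$$
If $g=g_j$ and the answer is Lower, then $b_{2g}=jk-p_{j,g}\ge jk-p+1$. Both conditions of an embedding hold. ∎

**Proof of Theorem 2.** The upper bound is Theorem 4. For the lower bound, let $G=\lfloor d/2\rfloor\ge\max\{5,d/3\}$ and apply Lemmas 7 and 8.

If $n-1\ge G$, take $P=G$ and $k=\lfloor(n-1)/G\rfloor$. Then $2k\ge2$ and $2k\ge k+1\ge n/G\ge2n/d$. Hence $2k\ge1+n/d$, and the cost is at least $d^2\log(1+n/d)/189$.

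If $n-1<G$, take $k=1$ and $P=n-1\ge n/2$. The cost is at least $nd/126\ge d^2\ln(1+n/d)/126$. ∎

## D Proof of Theorem 3

Here the hidden value of a group is the ratio of two weights. Groups that become real in later phases have much smaller weights, and this lets them serve as decoys in the current phase.

**Lemma 9.** *There is a set $\mathcal X\subset\mathbb R^{3G+1}$ of at most $3kG^2$ points such that the game with $P=G$ embeds in $\mathrm{Half}(\mathcal X)$.*

**Proof.** Name the coordinates of a weight vector $w$ as $u$, $(\alpha_g,\beta_g)_{g\in[G]}$ and $(z_j)_{j\in[G]}$. We specify a point $x$ by the linear form $w\mapsto\langle w,x\rangle$. Put
$$\delta_j=(5kG)^{G+1-j},\qquad j\in[G+1].$$

*The points.* The set $\mathcal X$ consists of the forms $0$ and $u$, and the following forms for all $j,g\in[G]$:
$$\begin{aligned}
\mathsf{Copy}(j,g)&=\alpha_g-z_j,\\
\mathsf{Sum}(j)&=\delta_ju+\textstyle\sum_{i<j}z_i-\sum_{g'\in[G]}\alpha_{g'},\\
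\mathsf{Out}(j,g)&=\alpha_g-\delta_{j+1}u,\\
\mathsf{Up}(j,g,p)&=(p+1)\alpha_g-\beta_g-k\delta_{j+1}u&&(1\le p<k),\\
\mathsf{Down}(j,g,p)&=\beta_g-(p-1)\alpha_g-k\delta_{j+1}u&&(1<p\le k).
\end{aligned}$$
There are at most $2+G+2kG^2\le3kG^2$ points, and they do not depend on the secret.

*The target.* Its threshold is $1$, and its weight vector $w^*$ is given by
$$u^*=1,\qquad\alpha^*_{g_j}=z^*_j=\delta_j,\qquad\beta^*_{g_j}=p_{j,g_j}\delta_j.$$
The forms $\mathsf{Copy}(j,g_j)$ and $\mathsf{Sum}(j)$ are nonpositive at $w^*$.

A group $g\in R_j\setminus\{g_j\}$ has $0<\alpha_g^*\le\delta_{j+1}$ and $\beta_g^*/\alpha_g^*\in[k]$. Hence all the forms $\mathsf{Out}(j,g)$, $\mathsf{Up}(j,g,p)$ and $\mathsf{Down}(j,g,p)$ are nonpositive at $w^*$. For $g=g_j$, the form $\mathsf{Up}(j,g,p)$ is nonpositive if $p_{j,g}>p$, and $\mathsf{Down}(j,g,p)$ is nonpositive if $p_{j,g}<p$.

*The routine.* Fix a representation $(w,\theta)$ for each hypothesis. If the hypothesis contains the point $0$ or omits the point $u$, return that point. Otherwise $0<\theta\le u$, and we rescale so that $u=1$. Any form that is at least $1$ at $w$ and nonpositive at $w^*$ is now a negative counterexample.

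Let $j$ be the current phase, so that $g_1,\dots,g_{j-1}$ are in the record. If $\mathsf{Sum}(j)$ or some $\mathsf{Copy}(i,g_i)$ with $i<j$ is at least $1$ at $w$, return the first such point. Otherwise, adding these $j$ inequalities gives
$$\sum_{g\in R_j}\alpha_g>\delta_j-j\ge\delta_j-G>0.$$
Let $g$ be the first maximizer of $\alpha_g$ over $R_j$. Then
$$\alpha_g>\delta_j/G-1=5k\delta_{j+1}-1\ge4k\delta_{j+1}.\tag{D.1}$$
In particular, $\mathsf{Out}(j,g)\ge1$ at $w$. If $g$ is closed, then $g\ne g_j$, and we return $\mathsf{Out}(j,g)$. If $g$ is open, let $p$ be the element of $[k]$ nearest to $\beta_g/\alpha_g$, breaking ties downward, and guess $(g,p)$.

- On Higher, return $\mathsf{Up}(j,g,p)$. Here $p<k$, so $\beta_g/\alpha_g\le p+\frac12$. By (D.1), the value at $w$ is at least $\alpha_g/2-k\delta_{j+1}\ge1$.
- On Lower, return $\mathsf{Down}(j,g,p)$. Here $p>1$, so $\beta_g/\alpha_g\ge p-\frac12$, and the same estimate holds.
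- On Decoy, return $\mathsf{Out}(j,g)$.
- On Real, repeat the routine in the next phase, unless the game is finished.

In each case the returned form is nonpositive at $w^*$, as checked above. ∎

**Proof of Theorem 3.** Take
$$G=\min\big\{\lfloor(d-1)/3\rfloor,\ \lfloor\sqrt{N/3}\rfloor\big\}\ge5,\qquad k=\lfloor N/(3G^2)\rfloor\ge1.$$
Pad the points of Lemma 9 with zeros to place them in $\mathbb R^d$. By Lemma 7, the cost is at least $G^2\log(2k)/21$.

If $G=\lfloor(d-1)/3\rfloor$, then $d/4\le G\le d/3$ and $2k\ge\max\{2,3N/d^2\}\ge1+N/d^2$. The cost is at least $d^2\log(1+N/d^2)/336$.

Otherwise $G\ge\frac56\sqrt{N/3}$, so $G^2\ge N/5$. The cost is at least $N/105\ge d^2\ln(1+N/d^2)/105$.

The two consequences follow from the upper bounds stated after Example 2. ∎

## E Proof of Theorem 4

Assume that the target is nonempty, and let $a_s$ be the distance from $c$ to its side $s$. A positive counterexample beyond side $s$ shows that $a_s>v_s$, so $a_s$ is never deleted. Deleting or doubling an initial segment preserves monotonicity, so each $\omega_s$ is nonincreasing on the remaining distances.

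Define $U_s=W_s/\omega_s(a_s)$ and
$$\Phi=\sum_s\ln(1+\varepsilon U_s).$$

**Lemma 10.** *Every counterexample after the first decreases $\Phi$ by at least $\varepsilon/2$.*

**Proof.** Consider a positive counterexample, and let $s$ be the updated side. The deleted weight exceeds $\varepsilon W_s$. It is also at least $\omega_s(v_s)\ge\omega_s(a_s)$. Hence $U_s$ falls by at least
$$\max\{\varepsilon U_s,1\}\ge(1+\varepsilon U_s)/2.$$
So $1+\varepsilon U_s$ is multiplied by at most $1-\varepsilon/2$, and the other terms do not change.

Now consider a negative counterexample. On every side, the doubled distances have weight at most $\varepsilon W_s$. Thus every $U_s$ grows by a factor of at most $1+\varepsilon$, and every term of $\Phi$ grows by at most $\varepsilon$.

The hypothesis is not contained in the target, so some side has $a_s<v_s$. On that side, $\omega_s(a_s)\le\varepsilon W_s$, which means that $y=\varepsilon U_s\ge1$. The weight $\omega_s(a_s)$ doubles, so the new value of $1+\varepsilon U_s$ is at most
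$$(1+\varepsilon)(1+y/2)\le\tfrac34(1+\varepsilon)(1+y).$$
The total change in $\Phi$ is therefore at most $2d\varepsilon-\ln\frac43=\frac18-\ln\frac43<-\varepsilon/2$. ∎

**Proof of Theorem 4.** Initially $\Phi\le2d\ln(1+\varepsilon n)$, and $\Phi$ is never negative. By Lemma 10, at most $(4d/\varepsilon)\ln(1+\varepsilon n)$ counterexamples follow the first. This is the stated bound.

After $t$ rounds, each $\omega_s$ is a step function with at most $t+1$ pieces and integer values at most $2^t$. Storing these pieces gives the claimed running time. ∎

## F Proof of Theorem 5

Fix a target and a run of $T$ counterexamples, of which $E$ are false. We split the run after the last round whose anchor lies outside the target, and bound the two parts separately.

**Lemma 11.** *Always $0\le Z\le2\Lambda$. Any $T'$ consecutive rounds contain at most $T'/\kappa+2M$ negative counterexamples.*

**Proof.** If $Z\ge\Lambda$, then $q\le0$ and the hypothesis is empty, so no negative counterexample is possible. Hence $Z\le\Lambda+d\le2\Lambda$.

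If $T^-$ of the $T'$ rounds are negative, the net change in $Z$ is at least $dT^--(T'-T^-)=\kappa T^--T'$. This change is at most $2\Lambda=2\kappa M$. ∎

**Lemma 12.** *Suppose that the anchor of round $\tau$ lies outside the target. Let $E_0$ count the false counterexamples before round $\tau$. Then $\tau/\kappa\le E_0+M+1$.*

**Proof.** At least half of the earlier positive counterexamples are false. This is clear if there are none, or if the target is empty. Otherwise some side of the target excludes their median, and so it excludes at least half of them.

By Lemma 11, there are at least $d(\tau-1)/\kappa-2M$ earlier positive counterexamples. Since $d\ge2$, we get $E_0\ge(\tau-1)/\kappa-M$. ∎

**Lemma 13.** *Consider $T'$ consecutive rounds whose anchors all lie in the target, and let $E'$ of their counterexamples be false. Then*
$$(1-3\eta)\frac{T'}\kappa\le(1+\eta)E'+2M+3+2dM\ln\frac n\rho.$$

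**Proof.** We may assume that $T'>0$, so the target is nonempty. Let $v_s^*$ be the position of its side $s$, and define
$$\Psi=\frac1\eta\sum_s\ln\mu_s(v_s^*).$$
Every probability is at least $\rho/n$. Thus $\Psi$ always lies in $[-2dM\ln(n/\rho),0]$.

Consider one round. Let $f=1$ if its counterexample is false and $f=0$ otherwise. Mixing with the uniform distribution affects at most $d$ sides. Since $\ln(1-\rho)\ge-2\rho$, it lowers $\Psi$ by at most $2d\rho/\eta=\eta/\kappa$.

In a positive round, the normalizing constant is $1-\eta F_s(x)\le e^{-\eta q}$. The position $v_s^*$ is penalized only if $f=1$. Using $\ln(1-\eta)\ge-\eta-\eta^2$, we get
$$\Delta\Psi\ge q-(1+\eta)f-\eta/\kappa.\tag{F.1}$$

In a negative round, each of the $d$ normalizing constants is $1+\eta F_s(x)\le e^{\eta q}$. If $f=0$, some side of the target excludes $x$. That side does not exclude the anchor, so it is the side selected on its axis, and its position is rewarded. Using $\ln(1+\eta)\ge\eta-\eta^2$, we get
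$$\Delta\Psi\ge(1-\eta)(1-f)-dq-\eta/\kappa\ \ge\ 1-dq-\eta-(1+\eta)f-\eta/\kappa.\tag{F.2}$$

Let $Z$ be the counter at the start of the round and $\Delta Z$ its change. The term $q$ in (F.1) and the term $1-dq$ in (F.2) both equal
$$\frac1\kappa+\frac{Z\,\Delta Z}{\kappa\Lambda}=\frac1\kappa+\frac{\Delta(Z^2)}{2\kappa\Lambda}-\frac{(\Delta Z)^2}{2\kappa\Lambda}.$$
This includes a positive round with $Z=0$. The last fraction is at most $\eta/(2\kappa)$ in a positive round and at most $\eta/2$ in a negative round. The middle terms telescope, and by Lemma 11 their sum is at least $-(2\Lambda)^2/(2\kappa\Lambda)=-2M$.

Let $T^-$ count the negative rounds. Summing (F.1) and (F.2) gives
$$2dM\ln\frac n\rho\ \ge\ \frac{T'}\kappa-2M-\frac{3\eta}2\cdot\frac{T'}\kappa-\frac{3\eta}2\,T^--(1+\eta)E'.$$
Substituting $T^-\le T'/\kappa+2M$ and $\eta M=1$ proves the lemma. ∎

**Proof of Theorem 5.** Let $\tau$ be the last round whose anchor lies outside the target, or $0$ if there is none. Apply Lemma 12 to round $\tau$ when $\tau>0$, and Lemma 13 to the rounds after it. Adding the bounds gives
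$$(1-3\eta)\frac T\kappa\le(1+\eta)E+3M+4+2dM\ln\frac n\rho.$$
By assumption, $E\le(1-\gamma)T/\kappa$. Moreover,
$$1-3\eta-(1+\eta)(1-\gamma)\ge\gamma-4\eta\ge\gamma/2.$$
Therefore
$$T\le\frac{2\kappa}\gamma\Big(3M+4+2dM\ln(2d\kappa M^2n)\Big)=O\Big(\frac{d^2}{\gamma^2}\log\frac{dn}\gamma\Big).$$

For the running time, store each $\mu_s$ as an unnormalized step function, which has at most $t+1$ pieces after $t$ rounds. Reweighting and mixing are linear maps on these weights, with rational coefficients whose common denominator has $O(\log(dnM))$ bits. Bit lengths therefore grow linearly with $t$. The sides of each proposal are found by binary search on the monotone functions $F_s$. The total time is polynomial in $T$, $d$, $\log n$ and $\log M$. ∎
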